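\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\Ham}{\mathcal H}
\newcommand{\I}{\mathcal I}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\Skew}{\mathrm{Skew}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\F}{\mathrm F}
\newcommand{\E}{\mathrm E}
\newcommand{\dd}{\,\mathrm d}

\title{Cut Times, Geodesic Loops, and Injectivity Radius\\
of Invariant Metrics on Compact Homogeneous Spaces}
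\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $g$ be any $G$-invariant Riemannian metric on a connected homogeneous space of a compact Lie group $G$, and let $g_0$ be a normal metric with $ag_0\le g\le bg_0$. We prove that the cut time of every covector under $g$ lies between $a$ and $b$ times its cut time under $g_0$. Hence $\inj(g)\ge(a/\sqrt b)\,\inj(g_0)$. On simply connected simple groups, this bound is sharp for all $a<b$, and we characterize equality. We deduce the exact injectivity radius of $\SO(n)$ under every left-invariant metric with $b\le\sqrt2\,a$ relative to the Frobenius metric. We also find that of the Stiefel manifold $\St(n,p)$, $2\le p<n$, when the Euclidean inner product on the skew-symmetric block is replaced by an arbitrary larger one. For these metrics and $n\ge 2p$, we determine all cut times. Finally, scaling a normal metric by $t$ along the fibers of a homogeneous bundle multiplies the length of the shortest geodesic loop by at least $\min\{1,\sqrt t\}$, whereas a nonuniform enlargement can create arbitrarily short loops.
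\end{abstract}

\noindent\textbf{Keywords:} homogeneous space, left-invariant metric, Stiefel manifold, cut time, injectivity radius, geodesic loops.

\smallskip
\noindent\textbf{MSC Classification:} 53C22, 53C30, 53C20, 53D25, 49K15, 15B10.

\section{Introduction}

Rotation groups, Stiefel manifolds and flag manifolds are homogeneous spaces $G/H$ of compact Lie groups. Each of them carries a \emph{normal} metric $g_0$, inherited from a bi-invariant metric on $G$. Applications often call for a different $G$-invariant metric. Examples are the Euclidean metric and the $\beta$-metrics on the Stiefel manifold~\cite{EAS,HML}, the kinetic energy of a generalized rigid body~\cite{Arnold}, and the penalty metrics of quantum computation~\cite{NDGD}.

A geodesic between two points gives their distance only if it is minimal. This is hard to decide, and even for the canonical metric on the Stiefel manifold the distance has in general no closed form~\cite{WangLim}. One therefore looks for lower bounds on the \emph{cut time}, at which a geodesic stops being minimal. The best bound in terms of length alone is the injectivity radius.

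Cut times are known for symmetric spaces~\cite{Crittenden,SakaiBook} and for some special families, such as Berger spheres~\cite{SakaiBerger}, axisymmetric metrics on $\SO(3)$~\cite{PS}, and sub-Riemannian limits of these metrics~\cite{BR}. All these results start from explicit geodesics. For a general invariant metric, no such formulas are available, already on $\SO(4)$; cf.~\cite{AvM}. There are criteria for the existence of conjugate points~\cite{LLP}, and there are dimension-dependent bounds on the injectivity radius in terms of curvature and volume~\cite{CGT}.

Klingenberg's lemma offers another route, which needs a curvature bound and the length of the shortest geodesic loop. Stoye, Mataigne, Absil and Zimmermann~\cite{SMAZ} followed it for the $\beta$-metrics, after earlier work in~\cite{AM,ZS}. They proved that the shortest loops have length $\min\{1,\sqrt{2\beta}\}2\pi$ and found the injectivity radius for $\beta\in(0,\frac13]\cup[\frac23,1]$. In particular, enlarging the canonical metric ($\beta=\frac12$) within this family never creates a shorter loop. This is not automatic, since the geodesics move with the metric. We ask what survives when a normal metric is replaced by an \emph{arbitrary} larger invariant metric. The answer is that the bound on loops can fail completely, but that cut times never decrease, provided that geodesics are labeled by their initial covectors.

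\paragraph{Contributions.}
Write $c_g(\xi)$ for the cut time of the $g$-geodesic with initial covector $\xi$. Our main result, Theorem~\ref{thm:main}, states that for every $G$-invariant metric $g$ on a connected homogeneous space of a compact Lie group $G$,
\begin{equation}\label{eq:intro}
 ag_0\le g\le bg_0\quad\Longrightarrow\quad a\,c_{g_0}(\xi)\le c_g(\xi)\le b\,c_{g_0}(\xi)\quad\text{for all }\xi\ne0 .
\end{equation}
Neither the curvature nor the dimension enters, and the geodesic equation of $g$ need not be solved. The same holds for any two metrics on a compact connected manifold whose Hamiltonians commute. On compact Lie groups, we extend the comparison to all conjugate times, and the lower bound to optimal control problems with a strongly convex left-invariant cost.

A second contribution concerns the injectivity radius. From~\eqref{eq:intro}, we obtain $\inj(g)\ge(a/\sqrt b)\,\inj(g_0)$. On simply connected simple groups, we determine all metrics that attain this bound (Theorem~\ref{thm:rigid}). We find the exact injectivity radius of every left-invariant metric on $\SO(n)$ with $b\le\sqrt2\,a$ relative to the Frobenius metric (Theorem~\ref{thm:SO}). On $\St(n,p)$ with $2\le p<n$, we allow any inner product on the skew-symmetric block that dominates the Euclidean one, and we find the exact injectivity radius and, for $n\ge2p$, the cut time of every geodesic (Theorems~\ref{thm:stcut} and~\ref{thm:stinj}).

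Finally, we delimit the loop theorem of~\cite{SMAZ}. Its lower bound holds for the uniform scaling of the fibers of every compact homogeneous bundle (Theorem~\ref{thm:loops}). It fails for nonuniform scalings, already on $\SO(4)$ (Theorem~\ref{thm:short}).

The proof of~\eqref{eq:intro} rests on an identity for squared distances, Lemma~\ref{lem:dist}. This identity is a form of the known commutation of Hamilton--Jacobi semigroups for commuting convex Hamiltonians; see Barles and Tourin~\cite{BT} and Zavidovique~\cite{Zav}. We prove it directly. To our knowledge, its consequences for cut times have not been observed before.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:cut} proves the comparison of cut times. Section~\ref{sec:energy} refines it on Lie groups. Geodesic loops are the subject of Section~\ref{sec:loops}. Section~\ref{sec:inj} draws the consequences for the injectivity radius.

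\section{Preliminaries on invariant metrics}\label{sec:prelim}

\subsection{Cut times and the injectivity radius}
Throughout, $\M$ is a compact connected manifold of positive dimension without boundary. A Riemannian metric $g$ has a dual norm $|\xi|_g$ on covectors and a Hamiltonian $\Ham_g(\xi)=\frac12|\xi|_g^2$, with flow $\varphi_g^t$ on $T^*\M$. We write $\gamma_{g,\xi}$ for the geodesic with $g(\dot\gamma(0),\cdot)=\xi$. Its speed is $|\xi|_g$, and its covector at time $t$ is $\varphi^t_g(\xi)$. The energy of a curve on $[0,1]$ is $E_g(\gamma)=\frac12\int_0^1g(\dot\gamma,\dot\gamma)\dd t$.

\begin{definition}[Cut time]
For $\xi\ne0$, the cut time $c_g(\xi)$ is the largest $T$ such that $\gamma_{g,\xi}$ is minimal on $[0,T]$.
\end{definition}

For constants $a,s>0$, we have $c_{ag}(\xi)=a\,c_g(\xi)$ and $c_g(s\xi)=c_g(\xi)/s$. We use the following standard facts; see~\cite[Chap.~III]{SakaiBook}. The cut time is the first $T>0$ such that $\gamma(T)$ is conjugate to $\gamma(0)$ along $\gamma$, or is joined to $\gamma(0)$ by a second geodesic of the same length. The injectivity radius satisfies
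\begin{equation}\label{eq:inj}
 \inj(g)=\min_{\xi\ne0}c_g(\xi)\,|\xi|_g=\min\bigl\{\tfrac12\ell(g),\ \mathrm{conj}(g)\bigr\},
\end{equation}
where $\ell(g)$ is the length of a shortest nontrivial geodesic loop and $\mathrm{conj}(g)$ is the conjugate radius. The second equality is Klingenberg's lemma.

\subsection{Homogeneous spaces and Lie groups}
Let $G$ be a compact Lie group with an $\Ad$-invariant inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$ on its Lie algebra $\mathfrak g$. Let $\M=G/H$ with base point $o=H$. The \emph{normal metric} $g_0$ is the metric for which $G\to\M$ is a Riemannian submersion. Every $X\in\mathfrak g$ induces a vector field $X^*$ on $\M$, whose $g_0$-length is at most $|X|$. If $X_1,\dots,X_N$ is an orthonormal basis of $\mathfrak g$, then
\begin{equation}\label{eq:normal}
 \Ham_{g_0}(\xi)=\frac12\sum_{i=1}^N\xi(X_i^*)^2 .
\end{equation}

Now let $\M=G$. A left-invariant metric has the form $g=\langle\I\,\cdot,\cdot\rangle$ with a positive definite operator $\I$ on $\mathfrak g$. The condition $ag_0\le g\le bg_0$ says that the eigenvalues of $\I$ lie in $[a,b]$. We identify covectors at the identity $e$ with elements $\mu\in\mathfrak g$ by means of $\langle\cdot,\cdot\rangle$. A curve with $\gamma(0)=e$ equals $\gamma_{g,\mu}$ if and only if~\cite{Arnold}
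\begin{equation}\label{eq:euler}
 \I(\gamma^{-1}\dot\gamma)=\Ad_{\gamma}^{-1}\mu .
\end{equation}
In particular, $\gamma_{g_0,\mu}(t)=\exp(t\mu)$. With $\|\cdot\|_2$ denoting the spectral norm, its cut time is
\begin{equation}\label{eq:c0}
 c_{g_0}(\mu)=\begin{cases}
 \pi/\|\mu\|_2&\text{on $\SO(n)$ and $\mathrm U(n)$, with a multiple of the Frobenius metric},\\
 2\pi/\|\ad_\mu\|_2&\text{if $G$ is simply connected}.
 \end{cases}
\end{equation}
The first line expresses that the principal logarithm has least norm. The second is Crittenden's theorem that cut points and first conjugate points coincide in this case~\cite{Crittenden}.

\subsection{The Stiefel manifold}
Let $\St(n,p)=\{U\in\R^{n\times p}\mid U^\top U=I_p\}$ with $2\le p\le n-1$, and let $I_{n\times p}=[I_p\ \,0]^\top$. Tangent vectors at $U$ are written as $\Delta=UA+U_\perp B$, where $A\in\Skew(p)$, $B\in\R^{(n-p)\times p}$ and $[U\ U_\perp]\in\mathrm O(n)$. Every operator $\I$ on $\Skew(p)$ that is symmetric and positive definite for the Frobenius inner product defines an $\mathrm O(n)$-invariant metric
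\begin{equation}\label{eq:gI}
 g_\I(\Delta,\Delta)=\langle\I A,A\rangle_\F+\|B\|_\F^2 .
\end{equation}
The $\beta$-metrics are the scalar case $\I=\beta\,\Id$. The canonical metric, $\beta=\frac12$, is normal. The Euclidean metric, $\beta=1$, is denoted by $g_\E$.

\section{The comparison of cut times}\label{sec:cut}

\subsection{Commuting metrics}
We say that two metrics on $\M$ \emph{commute} if the Poisson bracket of their Hamiltonians vanishes. In that case, the two flows commute, each flow preserves both Hamiltonians, and the flow of the sum of the Hamiltonians is the composition of the two flows.

\begin{lemma}\label{lem:dist}
Let $g_1$ and $g_2$ be commuting metrics on $\M$, and let $g_3$ be the metric with $\Ham_{g_3}=\Ham_{g_1}+\Ham_{g_2}$. Then the corresponding distances satisfy
\begin{equation}\label{eq:dist}
 d_3(x,z)^2=\min_{y\in\M}\bigl(d_1(x,y)^2+d_2(y,z)^2\bigr)\qquad\text{for all }x,z\in\M .
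\end{equation}
Moreover, $c_{g_1}(\xi)\ge c_{g_3}(\xi)$ for all $\xi\neq0$.
\end{lemma}

\begin{proof}
Let $y$ attain the minimum. Let $\sigma_1$ be a minimal $g_1$-geodesic from $x$ to $y$ and $\sigma_2$ a minimal $g_2$-geodesic from $y$ to $z$, both defined on $[0,1]$. This pair minimizes $E_{g_1}(\sigma_1)+E_{g_2}(\sigma_2)$ among all pairs of curves that lead from $x$ to $z$ through a free junction point. The first variation with respect to the junction gives
\[
 g_1(\dot\sigma_1(1),\cdot)=g_2(\dot\sigma_2(0),\cdot).
\]
Thus, if $\xi$ is the initial covector of $\sigma_1$, then $\varphi^1_{g_1}(\xi)$ is the initial covector of $\sigma_2$. Since $\varphi^1_{g_2}\circ\varphi^1_{g_1}=\varphi^1_{g_3}$, we obtain $z=\gamma_{g_3,\xi}(1)$. Since $\varphi^1_{g_1}$ preserves $\Ham_{g_2}$, the length of $\sigma_2$ is $|\xi|_{g_2}$. Therefore,
\[
 d_1(x,y)^2+d_2(y,z)^2=|\xi|_{g_1}^2+|\xi|_{g_2}^2=|\xi|_{g_3}^2\ge d_3(x,z)^2 .
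\]
This proves that the left-hand side of~\eqref{eq:dist} is at most the right-hand side.

Next, let $\xi$ be any covector such that $\gamma_{g_3,\xi}$ is a minimal geodesic from $x$ to $z$ on $[0,1]$. Put $y=\gamma_{g_1,\xi}(1)$. The $g_2$-geodesic with initial covector $\varphi^1_{g_1}(\xi)$ joins $y$ to $z$ and has length $|\xi|_{g_2}$. By the first part,
\[
 |\xi|_{g_1}^2+|\xi|_{g_2}^2=d_3(x,z)^2\le d_1(x,y)^2+d_2(y,z)^2\le|\xi|_{g_1}^2+|\xi|_{g_2}^2 .
\]
Equality holds throughout, which proves~\eqref{eq:dist}. The last inequality holds term by term, so $d_1(x,y)=|\xi|_{g_1}$. Hence $\gamma_{g_1,\xi}$ is minimal on $[0,1]$ whenever $\gamma_{g_3,\xi}$ is. Rescaling $\xi$ gives $c_{g_1}\ge c_{g_3}$.
\end{proof}

\begin{theorem}\label{thm:commuting}
Let $g$ and $\widetilde g$ be commuting Riemannian metrics on a compact connected manifold, and let $a\widetilde g\le g\le b\widetilde g$ with $0<a\le b$. Then $a\,c_{\widetilde g}(\xi)\le c_g(\xi)\le b\,c_{\widetilde g}(\xi)$ for all $\xi\ne0$.
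\end{theorem}

\begin{proof}
Suppose that $g_1$ and $g_3$ commute and that $g_1-g_3$ is positive definite. Then $\Ham_{g_3}-\Ham_{g_1}$ is positive definite on each cotangent space. It is therefore the Hamiltonian of a metric $g_2$, which commutes with $g_1$. Lemma~\ref{lem:dist} gives $c_{g_1}\ge c_{g_3}$. Apply this to $(g_1,g_3)=(g,(a-\varepsilon)\widetilde g)$ and to $(g_1,g_3)=((b+\varepsilon)\widetilde g,g)$, and let $\varepsilon\to0$.
\end{proof}

\subsection{Invariant metrics}
Commutation is a strong requirement on a general pair of metrics. On a homogeneous space, however, the normal metric commutes with every invariant metric.

\begin{theorem}\label{thm:main}
Let $G$ be a compact Lie group, let $G/H$ be connected, and let $g_0$ be a normal metric on $G/H$. Let $g$ be any $G$-invariant Riemannian metric with $ag_0\le g\le bg_0$, where $0<a\le b$. Then
\[
 a\,c_{g_0}(\xi)\le c_g(\xi)\le b\,c_{g_0}(\xi)\qquad\text{for every covector }\xi\ne0 .
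\]
\end{theorem}

\begin{proof}
Each $X_i^*$ in~\eqref{eq:normal} is a Killing field of $g$. By Noether's theorem, the functions $\xi\mapsto\xi(X_i^*)$ are constant along $\varphi_g^t$, and hence so is $\Ham_{g_0}$. Thus $g$ and $g_0$ commute, and Theorem~\ref{thm:commuting} applies.
\end{proof}

Together with~\eqref{eq:c0}, this gives a test for minimality that costs one spectral norm.

\begin{corollary}
Let $G$ be $\SO(n)$ or $\mathrm U(n)$, and let $g=\langle\I\,\cdot,\cdot\rangle_\F$ be a left-invariant metric such that the eigenvalues of $\I$ lie in $[a,b]$. The geodesic from the identity with initial velocity $\Omega$ is minimal on $[0,1]$ if $\|\I\Omega\|_2\le\pi a$, and it is not minimal if $\|\I\Omega\|_2>\pi b$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:commuting} is not limited to homogeneous spaces. Consider a Riemannian submersion with compact connected total space and totally geodesic fibers, and multiply the metric by $t$ along the fibers. The vertical Laplacian commutes with the Laplacian~\cite{BB}, so their principal symbols have vanishing Poisson bracket. All metrics of this family therefore commute, and the cut time of every covector is a nondecreasing function of $t$.
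\end{remark}

\section{An energy identity on compact Lie groups}\label{sec:energy}

On a compact connected Lie group, the comparison can be made curve by curve. This yields more information, which we need for the equality case in Section~\ref{sec:inj}. All curves in this section are absolutely continuous on $[0,1]$ with square-integrable velocity.

Let $\gamma$ be a curve with $\gamma(0)=e$. Every curve with the same endpoints has the form $\sigma=z\gamma$ with $z(0)=z(1)=e$. Put $\zeta=z^{-1}\dot z$. Then
\begin{equation}\label{eq:velocity}
 \sigma^{-1}\dot\sigma=\gamma^{-1}\dot\gamma+\Ad_\gamma^{-1}\zeta .
\end{equation}
For $\mu\in\mathfrak g$ and $\lambda>0$, let $\omega_\lambda(t)=\exp(t\mu/\lambda)$. The curve $z\omega_\lambda$ has the same endpoints as $\omega_\lambda$, and its $g_0$-speed is $|\zeta+\mu/\lambda|$. Hence
\begin{equation}\label{eq:square}
 \int_0^1\Bigl(\langle\mu,\zeta\rangle+\frac\lambda2|\zeta|^2\Bigr)\dd t=\lambda\bigl(E_{g_0}(z\omega_\lambda)-E_{g_0}(\omega_\lambda)\bigr).
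\end{equation}

\begin{lemma}\label{lem:energy}
Let $g=\langle\I\,\cdot,\cdot\rangle$ and $\gamma=\gamma_{g,\mu}$. For all $\lambda>0$ and all $z$ as above,
\begin{equation}\label{eq:energy}
 E_g(z\gamma)-E_g(\gamma)=\lambda\bigl(E_{g_0}(z\omega_\lambda)-E_{g_0}(\omega_\lambda)\bigr)
 +\frac12\int_0^1\bigl\langle(\I-\lambda\,\Id)\Ad_\gamma^{-1}\zeta,\Ad_\gamma^{-1}\zeta\bigr\rangle\dd t .
\end{equation}
\end{lemma}

\begin{proof}
Insert~\eqref{eq:velocity} into $E_g(z\gamma)$. By~\eqref{eq:euler}, the mixed term is $\langle\Ad_\gamma^{-1}\mu,\Ad_\gamma^{-1}\zeta\rangle=\langle\mu,\zeta\rangle$. Split $\I=\lambda\,\Id+(\I-\lambda\,\Id)$ in the quadratic term and use~\eqref{eq:square}.
\end{proof}

\begin{corollary}
Let $g$ be left-invariant with $ag_0\le g\le bg_0$. Let $t_k$ and $t_k^0$ be the $k$-th conjugate times, counted with multiplicity, along $\gamma_{g,\mu}$ and along $\exp(t\mu)$. Then $a\,t_k^0\le t_k\le b\,t_k^0$ for all $k\geq1$, where a conjugate time that does not exist is $+\infty$.
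\end{corollary}

\begin{proof}
Put $z=\exp(sV)$ with $V(0)=V(1)=0$, so that $\zeta=s\dot V+O(s^2)$, and differentiate~\eqref{eq:energy} twice at $s=0$. The last term is nonnegative for $\lambda=a$ and nonpositive for $\lambda=b$. Thus the Morse index of $\gamma$ is at most that of $\omega_a$ and at least that of $\omega_b$. Replace $\mu$ by $T\mu$. The Morse index theorem gives
\[
 \#\{k\mid b\,t_k^0<T\}\le\#\{k\mid t_k<T\}\le\#\{k\mid a\,t_k^0<T\}\qquad\text{for all }T>0,
\]
which is the claim.
\end{proof}

The lower bound does not require the cost to be quadratic, smooth or finite.

\begin{theorem}\label{thm:control}
Let $G$ be compact and connected. Let $f:\mathfrak g\to\R\cup\{+\infty\}$ be lower semicontinuous, and assume that $f-\frac a2|\cdot|^2$ is convex for some $a>0$. Let $\gamma$ be a curve with $\gamma(0)=e$ and finite cost $\int_0^1f(\gamma^{-1}\dot\gamma)\dd t$, and assume that for some $\mu\in\mathfrak g$,
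\begin{equation}\label{eq:pmp}
 \Ad_\gamma^{-1}\mu\in\partial f(\gamma^{-1}\dot\gamma)\quad\text{almost everywhere}.
\end{equation}
If $\exp(t\mu/a)$ is a minimal $g_0$-geodesic on $[0,1]$, then $\gamma$ has the least cost among all curves with the same endpoints.
\end{theorem}

\begin{proof}
Let $\sigma=z\gamma$. Strong convexity,~\eqref{eq:velocity} and~\eqref{eq:pmp} give
\[
 f(\sigma^{-1}\dot\sigma)-f(\gamma^{-1}\dot\gamma)\ge\langle\mu,\zeta\rangle+\tfrac a2|\zeta|^2 .
\]
By~\eqref{eq:square}, the integral of the right-hand side is $a(E_{g_0}(z\omega_a)-E_{g_0}(\omega_a))\ge0$.
\end{proof}

Condition~\eqref{eq:pmp} says that $\gamma$ is a normal Pontryagin extremal with costate $\mu$. As an example, consider the system $\dot\gamma=\gamma(D+u)$ on $\SU(n)$, with a fixed drift $D$, controls $u(t)$ in any closed convex subset of $\mathfrak{su}(n)$, and cost $\frac12\int_0^1\|u\|_\F^2\dd t$. By~\eqref{eq:c0}, a normal extremal is globally optimal if the eigenvalues of $\mathrm i\mu$ lie in an interval of length $2\pi$.

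\section{The length of geodesic loops}\label{sec:loops}

\subsection{Uniform scaling of the fibers}
Let $H\subseteq K\subseteq G$ be compact Lie groups with $G/H$ connected. Decompose $\mathfrak g=\mathfrak h\oplus\mathfrak v\oplus\mathfrak m$ orthogonally, with $\mathfrak k=\mathfrak h\oplus\mathfrak v$. For $t>0$, let $g^{(t)}$ be the invariant metric on $G/H$ that gives $A+B\in\mathfrak v\oplus\mathfrak m$ the squared norm $t|A|^2+|B|^2$. It is the normal metric $g_0=g^{(1)}$, scaled by $t$ along the fibers of $G/H\to G/K$. Its geodesic with initial velocity $A+B$ is~\cite{DZ,AS}
\begin{equation}\label{eq:twostep}
 \gamma(s)=\exp(sY)\exp(-sZ)\cdot o,\qquad Y=tA+B,\quad Z=(t-1)A .
\end{equation}

\begin{theorem}\label{thm:loops}
For all $t>0$, we have $\ell(g^{(t)})\ge\min\{1,\sqrt t\}\,\ell(g_0)$. Equality holds for $t\ge1$ if some shortest $g_0$-loop at $o$ starts in a direction in $\mathfrak m$, and for $t\le1$ if one starts in a direction in $\mathfrak v$.
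\end{theorem}

\begin{proof}
Let~\eqref{eq:twostep} be a nontrivial loop on $[0,1]$, of length $L=(t|A|^2+|B|^2)^{1/2}$. If $A=0$, it is a $g_0$-loop of the same length. So assume $A\ne0$. We construct a closed $g_0$-geodesic of length at most $L/\min\{1,\sqrt t\}$.

The element $h=\exp(Y)\exp(-Z)$ lies in $H$, so $k=\exp(Y)$ lies in $K$. The map $\Ad_k$ fixes $Y$ and preserves $\mathfrak k$ and $\mathfrak m$. Hence it fixes $A$. Let $C$ be the identity component of the centralizer of $k$ in $G$. Its Lie algebra $\mathfrak c$ contains $Y$ and $A$. Choose $Y'$ in the orbit $\Ad_CY$ such that $\langle Y',A\rangle$ is maximal. Then $\langle X,[Y',A]\rangle=\langle[X,Y'],A\rangle=0$ for all $X\in\mathfrak c$, and so $[Y',A]=0$. Moreover, $\exp(Y')=k$. Thus $W=Y'-Z$ satisfies
\[
 \exp(W)=h,\qquad\langle W,A\rangle\ge\langle Y-Z,A\rangle=|A|^2>0 .
\]
In particular, $W\notin\mathfrak h$, which means $W^*(o)\ne0$.

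Let $\mathcal N$ be the component through $o$ of the fixed point set of $h$ in $G/H$. It is a compact submanifold that is totally geodesic for $g_0$. The isometries $\exp(sW)$ preserve $\mathcal N$, and $\exp(W)$ acts trivially on it. Take a point of $\mathcal N$ at which the $g_0$-length of the Killing field $W^*$ is maximal on $\mathcal N$. Since $\nabla_{W^*}W^*=-\frac12\operatorname{grad}g_0(W^*,W^*)$ on $\mathcal N$, the orbit of this point is a nonconstant geodesic. It closes at $s=1$. Therefore $\ell(g_0)\le|W|$.

It remains to bound $|W|$. If $t\ge1$, then $\langle Y',Z\rangle\ge\langle Y,Z\rangle$, and so $|W|\le|Y-Z|=|A+B|\le L$. If $t<1$, the Cauchy--Schwarz inequality gives
\[
 |W|^2\le(|Y|+|Z|)^2\le\Bigl(1+\frac{1-t}t\Bigr)\Bigl(|Y|^2+\frac t{1-t}|Z|^2\Bigr)=\frac{L^2}t .
\]
This proves the inequality. The statements on equality hold because~\eqref{eq:twostep} does not depend on $t$ when $A=0$ or $B=0$.
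\end{proof}

For the Stiefel manifold, take $K=\mathrm O(p)\times\mathrm O(n-p)$ and $t=2\beta$. The shortest loops of the canonical metric have length $2\pi$, and both types occur~\cite[Section~6]{AM}. Theorem~\ref{thm:loops} then gives back the formula $\min\{1,\sqrt{2\beta}\}2\pi$ of~\cite{SMAZ}.

\subsection{Nonuniform scaling of the fibers}
In contrast to Theorem~\ref{thm:main}, the bound on loops does not extend to all invariant metrics.

\begin{theorem}\label{thm:short}
On $\SO(4)$, there are left-invariant metrics that dominate the Frobenius metric and have arbitrarily short closed geodesics. For $4\le p\le n-1$, the metrics~\eqref{eq:gI} on $\St(n,p)$ satisfy $\inf_{\I\ge\Id}\ell(g_\I)=0$.
\end{theorem}

\begin{proof}
Identify $\Skew(4)$ with $\R^3\oplus\R^3$, where each summand carries the cross product. The standard inner product is then a fixed multiple of the Frobenius inner product, so we may work with it. Let $0<\varepsilon<1$. For $j=1,2$, choose $\theta_j$ with $1-\cos\theta_j=j\varepsilon$, and put $y_j=(\sin\theta_j,0,\cos\theta_j)^\top$. Define
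\[
 Y=(y_1,y_2),\quad Z=(e_3,e_3),\quad\mu=(m_1y_1,m_2y_2),\qquad m_1=24-\frac{18}\varepsilon,\quad m_2=\frac9\varepsilon-6 .
\]
Then $[Y,\mu]=0$, $\sum_jm_j\,j\varepsilon=12\varepsilon$ and $\sum_jm_j(j\varepsilon)^2=18\varepsilon$.

We construct $\I\ge\Id$ with $\I(Y-Z)=\mu$. Collect the first coordinates of the two summands of $Y-Z$ in $u\in\R^2$ and the third coordinates in $u'\in\R^2$. Define $w$ and $w'$ from $\mu$ in the same way. All second coordinates vanish. Since $\sin^2\theta_j=j\varepsilon(2-j\varepsilon)$, we find
\[
 w^\top u=6\varepsilon>6\varepsilon-5\varepsilon^2=u^\top u,\qquad w'^\top u'=6\varepsilon>5\varepsilon^2=u'^\top u' .
\]
Hence the symmetric matrices
\[
 S=I_2+\frac{(w-u)(w-u)^\top}{(w-u)^\top u},\qquad S'=I_2+\frac{(w'-u')(w'-u')^\top}{(w'-u')^\top u'}
\]
satisfy $S,S'\ge I_2$, $Su=w$ and $S'u'=w'$. Let $\I$ act by $S$ on the pair of first coordinates and on the pair of second coordinates, and by $S'$ on the pair of third coordinates. Then $\I\ge\Id$ and $\I(Y-Z)=\mu$. Moreover, $\I$ commutes with $\Ad_{\exp(sZ)}$, which rotates both summands about $e_3$ by the same angle.

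The curve $\gamma(s)=\exp(sY)\exp(-sZ)$ satisfies
\[
 \I(\gamma^{-1}\dot\gamma)=\I\,\Ad_{\exp(sZ)}(Y-Z)=\Ad_{\exp(sZ)}\mu=\Ad_\gamma^{-1}\mu .
\]
By~\eqref{eq:euler}, it is a geodesic. In $\SU(2)$, we have $\exp(2\pi y)=-I_2$ for every unit vector $y\in\R^3$. Thus $\gamma$ is $2\pi$-periodic in $\SU(2)\times\SU(2)$, and hence in $\SO(4)$. Its squared speed is $\langle\mu,Y-Z\rangle=12\varepsilon$. Its length $2\pi\sqrt{12\varepsilon}$ tends to zero with $\varepsilon$.

For $p\ge4$, extend $\I$ by the identity on the orthogonal complement of $\Skew(4)$ in $\Skew(p)$. Then $\gamma$ still solves~\eqref{eq:euler} in $\SO(p)$. The fiber $\{I_{n\times p}Q\mid Q\in\mathrm O(p)\}$ is the fixed point set of the isometry $\operatorname{diag}(I_p,-I_{n-p})$, so it is totally geodesic. Therefore $I_{n\times p}\gamma$ is a closed geodesic of $g_\I$.
\end{proof}

\section{Implications for the injectivity radius}\label{sec:inj}

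\begin{theorem}\label{thm:inj}
Under the assumptions of Theorem~\ref{thm:main},
\begin{equation}\label{eq:bound}
 \inj(g)\ge\frac a{\sqrt b}\,\inj(g_0).
\end{equation}
\end{theorem}

\begin{proof}
We have $c_g(\xi)\ge a\,c_{g_0}(\xi)$ and $|\xi|_g\ge|\xi|_{g_0}/\sqrt b$. Insert both into~\eqref{eq:inj}.
\end{proof}

For instance, the canonical metric $g_0$ on $\St(n,p)$ satisfies $\inj(g_0)\ge2\pi/\sqrt5$; see~\cite{SMAZ}. So every $\mathrm O(n)$-invariant metric with $ag_0\le g\le bg_0$ has injectivity radius at least $2\pi a/\sqrt{5b}$. We now turn to three cases in which the comparison yields exact values.

\subsection{Case of a simply connected simple group}
Let $G$ be compact, simple and simply connected. Let $\alpha$ be a root of a maximal torus with Lie algebra $\mathfrak t$. For $X\in\mathfrak t$, the map $\Ad_{\exp X}$ rotates the root plane $\mathfrak g_\alpha\subset\mathfrak g$ by the angle $\alpha(X)$. Let $X_\alpha$ be the shortest vector in $\mathfrak t$ with $\alpha(X_\alpha)=2\pi$.

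By~\eqref{eq:c0}, $r=\inj(g_0)$ equals $|X_\alpha|$ for a long root $\alpha$. Every $X\in\mathfrak g$ with $|X|=r$ and $c_{g_0}(X)=1$ is such an $X_\alpha$, for some maximal torus. By the Cauchy--Schwarz inequality, all roots other than $\pm\alpha$ have modulus less than $2\pi$ at $X_\alpha$. Hence the kernel of the differential of $\exp$ at $X_\alpha$ is $\mathfrak g_\alpha$.

\begin{theorem}\label{thm:rigid}
Let $g$ be a left-invariant metric on a compact, simple, simply connected group, with $ag_0\le g\le bg_0$ and $0<a<b$. Equality holds in~\eqref{eq:bound} if and only if there is a long root $\alpha$ of some maximal torus such that $g=bg_0$ on $\R X_\alpha$ and $g=ag_0$ on $\mathfrak g_\alpha$.
\end{theorem}

\begin{proof}
Since the eigenvalues of $\I$ lie in $[a,b]$, the condition is equivalent to $\I X_\alpha=bX_\alpha$ and $\I v=av$ for all $v\in\mathfrak g_\alpha$. Put $\kappa=1-a/b>0$.

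Assume the condition, and let $0\ne v\in\mathfrak g_\alpha$. The curves
\[
 \gamma_s(t)=\exp\bigl(t(X_\alpha+sv)\bigr)\exp(-t\kappa X_\alpha)
\]
satisfy $\gamma_s^{-1}\dot\gamma_s=\frac abX_\alpha+s\Ad_{\exp(t\kappa X_\alpha)}v$. So they solve~\eqref{eq:euler} with $\mu=a(X_\alpha+sv)$. The derivative of $\gamma_s(1)$ at $s=0$ vanishes. Thus $\gamma_0(1)$ is conjugate to $e$ along a geodesic of length $ar/\sqrt b$, and equality holds in~\eqref{eq:bound}.

Conversely, assume equality. By~\eqref{eq:inj}, there is $\mu$ with $c_g(\mu)=1$ and $|\mu|_g=ar/\sqrt b$. Then $|\mu|\le\sqrt b\,|\mu|_g=ar$, and Theorem~\ref{thm:main} gives
\[
 1\ge a\,c_{g_0}(\mu)\ge\frac{ar}{|\mu|}\ge1 .
\]
It follows that $\I\mu=b\mu$ and that $\mu/a=X_\alpha$ for a long root $\alpha$. The geodesic is $\gamma(t)=\exp(t\mu/b)$. The curve $\omega_a(t)=\exp(tX_\alpha)$ is minimal for $g_0$. So both terms on the right-hand side of~\eqref{eq:energy} are nonnegative for $\lambda=a$.

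Suppose that $z\gamma$ is a second minimal geodesic to $\gamma(1)$. Then both terms vanish. From the first, $z\omega_a=\exp(tX')$ with $|X'|=r$ and $X'\ne X_\alpha$. From the second, $\zeta(0)=X'-X_\alpha$ lies in $\ker(\I-a\,\Id)$, which is orthogonal to $X_\alpha$. This gives $|X'|>r$, a contradiction.

Hence $\gamma(1)$ is a conjugate point, and the second variation of $E_g$ vanishes for $z=\exp(sV)$ with some $V\ne0$, $V(0)=V(1)=0$. The second variations of both terms in~\eqref{eq:energy} then vanish as well. From the first, $V\omega_a$ is a Jacobi field along $\omega_a$ that vanishes at both ends. This means $\dot V(t)=\Ad_{\exp(tX_\alpha)}v$ with $0\ne v\in\mathfrak g_\alpha$. From the second, $\Ad_\gamma^{-1}\dot V=\Ad_{\exp(t\kappa X_\alpha)}v$ lies in $\ker(\I-a\,\Id)$ for all $t\in[0,1]$. These vectors span $\mathfrak g_\alpha$.
\end{proof}

On the orthogonal complement of the three-dimensional space $\R X_\alpha\oplus\mathfrak g_\alpha$, an extremal metric is arbitrary within the bounds $a$ and $b$. For example, consider $\SU(n)$ with weights $0<w_{jk}=w_{kj}\le b$. The Frobenius metric has $r=\sqrt2\,\pi$, and so
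\[
 g(X,X)=b\sum_j|X_{jj}|^2+\sum_{j\ne k}w_{jk}|X_{jk}|^2\quad\Longrightarrow\quad\inj(g)=\pi\sqrt{2/b}\;\min_{j\ne k}w_{jk}.
\]

\subsection{Case of the rotation group}
Let $n\ge3$ and $|X|^2=\frac12\|X\|_\F^2$ on $\Skew(n)$. If $X$ has rotation angles $\theta_j$, then $|X|^2=\sum_j\theta_j^2$. The nonzero eigenvalues of $\ad_X$ have moduli $|\theta_j\pm\theta_k|$ with $j\ne k$, or $|\theta_j|$. Hence
\begin{equation}\label{eq:ad}
 \|\ad_X\|_2\le\sqrt2\,|X| .
\end{equation}
For orthonormal vectors $u,v$, we write $u\wedge v=uv^\top-vu^\top$. This matrix generates a Givens rotation, and $|u\wedge v|=1$.

\begin{theorem}\label{thm:SO}
Let $n\ge3$, and let $g$ be any left-invariant metric on $\SO(n)$ with $ag_0\le g\le bg_0$ and $b\le\sqrt2\,a$. Let $m$ be the minimum of $g(u\wedge v,u\wedge v)^{1/2}$ over all orthonormal $u,v\in\R^n$. Then $\ell(g)=2\pi m$ and $\inj(g)=\pi m$.
\end{theorem}

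\begin{proof}
Note that $m\le\sqrt b$. By~\eqref{eq:c0} and~\eqref{eq:ad}, the injectivity radius of $g_0$ on the universal cover is at least $\sqrt2\,\pi$. Theorem~\ref{thm:inj} on the cover gives
\[
 \mathrm{conj}(g)\ge\sqrt2\,\pi a/\sqrt b\ge\pi\sqrt b\ge\pi m .
\]
By~\eqref{eq:inj}, it remains to show that $\ell(g)=2\pi m$.

Let $X=u\wedge v$ attain $m$. It minimizes $\langle\I X,X\rangle$ on its adjoint orbit, so $[X,\I X]=0$. By~\eqref{eq:euler}, $\exp(tX)$ is a geodesic. It is closed and has length $2\pi m$.

Now let $\gamma=\gamma_{g,\mu}$ be a nontrivial loop on $[0,1]$ of length at most $2\pi m$. Then $|\mu|\le2\pi b$, and $M=\Ad_\gamma^{-1}\mu$ satisfies $M(1)=M(0)$. By~\eqref{eq:euler},
\[
 \dot M=[M,\I^{-1}M]=[M,\mathcal KM],\qquad\mathcal K=\I^{-1}-\tfrac12\bigl(\tfrac1a+\tfrac1b\bigr)\Id ,\qquad \|\mathcal K\|_2\le\tfrac12\bigl(\tfrac1a-\tfrac1b\bigr).
\]
So $M$ is $1$-periodic. We argue as in Yorke's bound on periods~\cite{Yorke}. Differentiating once more and using~\eqref{eq:ad}, we get
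\[
 |\ddot M|\le2\sqrt2\,\|\mathcal K\|_2\,|\mu|\,|\dot M|\le2\pi\sqrt2\,\bigl(\tfrac ba-1\bigr)|\dot M|\le2\pi(2-\sqrt2)\,|\dot M| .
\]
The function $\dot M$ has mean zero, so Wirtinger's inequality gives $\int_0^1|\ddot M|^2\dd t\ge4\pi^2\int_0^1|\dot M|^2\dd t$. As $2-\sqrt2<1$, we conclude that $\dot M=0$. Thus $\gamma(t)=\exp(t\Omega)$, and all rotation angles of $\Omega$ are multiples of $2\pi$. If $\Omega$ is not of the form $2\pi\,u\wedge v$, then $|\Omega|\ge2\sqrt2\,\pi$. In that case the length is at least $2\pi\sqrt{2a}>2\pi m$, which is excluded. Hence $\Omega=2\pi\,u\wedge v$, and the length is at least $2\pi m$.
\end{proof}

\subsection{Case of the Stiefel manifold}
We consider the metrics~\eqref{eq:gI} and compare them with the Euclidean metric. We represent a covector $\xi$ at $U$ by the tangent vector $\Xi=UP+U_\perp B$ with $\xi=\langle\Xi,\cdot\rangle_\F$. Under $g_\I$, the velocity with blocks $(A,B)$ has the covector with blocks $(P,B)$, where $P=\I A$. By homogeneity, we let all geodesics start at $I_{n\times p}$. The Euclidean geodesic with covector $(P,B)$ is~\cite{HML,SMAZ}
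\[
 \gamma_\E(t)=\exp\left(t\begin{bmatrix}2P&-B^\top\\B&0\end{bmatrix}\right)I_{n\times p}\exp(-tP).
\]
It solves the geodesic equation of~\cite{EAS},
\begin{equation}\label{eq:geoE}
 \ddot\gamma_\E=-\gamma_\E\Lambda,\qquad\Lambda(t)=\dot\gamma_\E^\top\dot\gamma_\E=\exp(tP)(P^\top P+B^\top B)\exp(-tP).
\end{equation}

\begin{lemma}\label{lem:split}
The metrics $g_\I$ and $g_\E$ commute. The $g_\I$-geodesic with covector $(P,B)$ has the form $\gamma_\E(t)W(t)$, where $W(t)\in\SO(p)$ depends on $\I$ and $P$ but not on $B$.
\end{lemma}

\begin{proof}
We have $\Ham_{g_\I}=\Ham_{g_\E}+f(P)$ with $f(P)=\frac12\langle(\I^{-1}-\Id)P,P\rangle_\F$. The function $P=U^\top\Xi$ is the momentum of the right action of $\SO(p)$. This action is isometric for $g_\E$, so the Euclidean flow preserves $P$. Hence the metrics commute, and the flow of $g_\I$ is the Euclidean flow followed by the flow of $f(P)$. At each point, the Hamiltonian vector field of $f(P)$ is the generator of the right action in the direction $\nabla f(P)$. Its flow is therefore $(U,\Xi)\mapsto(UW(t),\Xi W(t))$, where $\dot W=W\,\nabla f(W^\top PW)$ and $W(0)=I_p$.
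\end{proof}

Let $R(t)\in\R^{p\times p}$ solve $\ddot R=-R\Lambda$ with $R(0)=0$ and $\dot R(0)=I_p$. By~\eqref{eq:geoE}, the lower block of $\gamma_\E(t)$ is $BR(t)$. The matrix $N(t)=R(t)\exp(tP)$ solves $\ddot N=2\dot NP-NB^\top B$, which has constant coefficients. Explicitly,
\begin{equation}\label{eq:tau}
 N(t)=\begin{bmatrix}0&I_p\end{bmatrix}\exp\left(t\begin{bmatrix}0&-B^\top B\\I_p&2P\end{bmatrix}\right)\begin{bmatrix}I_p\\0\end{bmatrix}.
\end{equation}
We define $\tau(P,B)$ as the first positive zero of $\det N$, or equivalently of $\det R$. The next proof adapts Brenier's argument for the minimality of incompressible flows~\cite{Brenier}.

\begin{lemma}\label{lem:brenier}
For $\xi\ne0$, we have $c_{g_\E}(\xi)\ge\tau(P,B)\ge\pi/\|\Xi\|_2$. In particular, $\tau(P,B)$ is finite.
\end{lemma}

\begin{proof}
For row vectors $y:[0,T]\to\R^{1\times p}$ that vanish at both ends, put
\[
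 q_T(y)=\int_0^T\bigl(\dot y\dot y^\top-y\Lambda y^\top\bigr)\dd t .
\]
The conjugate times of this form are the positive zeros of $\det R$. By Jacobi's criterion, $q_T\ge0$ for every finite $T\le\tau(P,B)$.

Let $\gamma_\E+D$ be a curve in $\St(n,p)$ with $D(0)=D(T)=0$. The constraint gives $\gamma_\E^\top D+D^\top\gamma_\E=-D^\top D$. Integration by parts and~\eqref{eq:geoE} yield
\[
 \int_0^T\bigl(\|\dot\gamma_\E+\dot D\|_\F^2-\|\dot\gamma_\E\|_\F^2\bigr)\dd t
 =\int_0^T\bigl(\|\dot D\|_\F^2+2\operatorname{tr}(\Lambda\gamma_\E^\top D)\bigr)\dd t=\sum_{i=1}^nq_T(D_i),
\]
where the $D_i$ are the rows of $D$. Thus $\gamma_\E$ is minimal on $[0,T]$ for $T\le\tau(P,B)$.

At $T=\tau(P,B)$, there is $w\ne0$ with $w^\top R(T)=0$, and then $q_T(w^\top R)=0$. On the other hand, $\|\Lambda(t)\|_2=\|\Xi\|_2^2$. By Wirtinger's inequality, $q_T$ is positive definite for $T<\pi/\|\Xi\|_2$. This gives the second inequality.
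\end{proof}

\begin{theorem}\label{thm:stcut}
Let $2\le p\le n-1$ and $\I\ge\Id$. The $g_\I$-geodesic whose initial velocity has the blocks $(A,B)\ne(0,0)$ is minimal up to the time $\tau(\I A,B)$ defined by~\eqref{eq:tau}. If $n\ge2p$, or if $\operatorname{rank}B<n-p$, then $\tau(\I A,B)$ is its cut time.
\end{theorem}

\begin{proof}
Put $P=\I A$ and $\tau=\tau(P,B)$. Since $g_\I\ge g_\E$, Theorem~\ref{thm:commuting} and Lemmata~\ref{lem:split} and~\ref{lem:brenier} give $c_{g_\I}(\xi)\ge c_{g_\E}(\xi)\ge\tau$. For the reverse inequality, choose $w\ne0$ with $w^\top R(\tau)=0$.

First let $\operatorname{rank}B<n-p$. Choose a unit vector $v$ with $v^\top B=0$, and consider the $g_\I$-geodesics $\gamma_s$ with covectors $(P,B+svw^\top)$. They share the factor $W$ of Lemma~\ref{lem:split}. The isometry $\operatorname{diag}(I_p,I_{n-p}-2vv^\top)$ maps $\gamma_s$ to $\gamma_{-s}$, so the upper block of $\gamma_s$ is even in $s$. The lower block is $(B+svw^\top)R_sW$, where $R_s$ depends on $s$ only through $B^\top B+s^2ww^\top$. Hence
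\[
 \frac{\partial\gamma_s(t)}{\partial s}\Big|_{s=0}=\begin{bmatrix}0\\vw^\top R(t)W(t)\end{bmatrix}.
\]
This is a nonzero Jacobi field that vanishes at $0$ and at $\tau$. So $c_{g_\I}(\xi)\le\tau$.

In the remaining case, $n\ge2p$ and $\operatorname{rank}B=n-p$. Then $n=2p$ and $B$ is invertible. Choose a unit vector $v$ such that $v^\top B$ is a nonzero multiple of $w^\top$. The isometry $\operatorname{diag}(I_p,I_p-2vv^\top)$ changes the initial velocity of the geodesic. It fixes the starting point, and it fixes the point reached at time $\tau$ because $v^\top BR(\tau)W(\tau)=0$. So there is a second geodesic of the same length, and again $c_{g_\I}(\xi)\le\tau$.
\end{proof}

For $n\ge2p$, the cut time of a covector is thus the same for all $\I\ge\Id$. It is explicit, although the geodesic flow of $g_\I$ contains that of a left-invariant metric on $\SO(p)$ which is arbitrary up to scale.

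\begin{theorem}\label{thm:stinj}
Let $2\le p\le n-1$ and $\I\ge\Id$. Let $\beta_\I$ be the maximum of $\frac12\langle\I(u\wedge v),u\wedge v\rangle_\F$ over all orthonormal $u,v\in\R^p$. Then
\[
 \inj(\St(n,p),g_\I)=\pi\min\Bigl\{1,\sqrt{2/\beta_\I}\Bigr\}.
\]
\end{theorem}

\begin{proof}
For $P\in\Skew(p)$, the norm $\|P\|_2$ is the maximum of $u^\top Pv=\frac12\langle P,u\wedge v\rangle_\F$ over orthonormal $u,v$. The Cauchy--Schwarz inequality for $\langle\I\,\cdot,\cdot\rangle_\F$ therefore gives
\begin{equation}\label{eq:cs}
 \|\I A\|_2^2\le\tfrac12\beta_\I\,\langle\I A,A\rangle_\F ,
\end{equation}
with equality if $A$ is a multiple of a matrix $u\wedge v$ that attains $\beta_\I$. For a geodesic of unit speed, it follows that
\[
 \|\Xi\|_2^2\le\|\I A\|_2^2+\|B\|_\F^2\le\max\{1,\tfrac12\beta_\I\}.
\]
Theorem~\ref{thm:stcut} and Lemma~\ref{lem:brenier} now give the lower bound.

If $A=0$ and $B$ has rank one, the geodesic is a closed Givens rotation of length $2\pi$. Thus $\inj\le\pi$. Next, let $B=0$, and let $A$ have unit length and attain equality in~\eqref{eq:cs}. Then $N(t)=\int_0^t\exp(2s\,\I A)\dd s$ is singular at $t=\pi/\|\I A\|_2=\pi\sqrt{2/\beta_\I}$. Since $\operatorname{rank}B<n-p$, Theorem~\ref{thm:stcut} shows that $\inj\le\pi\sqrt{2/\beta_\I}$.
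\end{proof}

For $\I=\Id$, this is the value $\pi$ found in~\cite{ZS}. For $\I=\beta\,\Id$, we have $\beta_\I=\beta$. So the value $\pi$, conjectured for $\beta>1$ in~\cite{AM,SMAZ}, persists exactly up to $\beta=2$. If $\I$ has an eigenvalue below one, Theorems~\ref{thm:stcut} and~\ref{thm:stinj} do not apply, and we obtain only the bounds of Theorems~\ref{thm:main} and~\ref{thm:inj}.

\end{document}
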